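\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{Definition}{Definition}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Corollary}[Definition]{Corollary}
\newtheorem{Example}[Definition]{Example}
\newenvironment{Proof}{\noindent\emph{Proof:}}{\hfill$\square$\medskip}

\newcommand{\E}{\operatorname{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\Perr}{P_{\mathrm{LP}}}
\newcommand{\dom}{\trianglerighteq}
\newcommand{\defeq}{\triangleq}

\begin{document}

\title{Comparing Channels under\\ Linear Programming Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When does successful linear programming (LP) decoding on one channel imply
success on another? We consider symmetric channels of positive capacity whose
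log-likelihood ratios have finite variance. If the first channel has finitely
many outputs, then every code family that is decodable on the second is
decodable on the first if and only if the log-likelihood ratio of the first
dominates a positive multiple of that of the second in the increasing concave
order. The condition is necessary for arbitrary output alphabets. It is not
implied by channel degradation: for every signal-to-noise ratio, some
low-density parity-check family of positive rate fails on the Gaussian channel
and succeeds on the binary symmetric channel with cross-over probability
$0.49$. Degrading the Gaussian channel also helps, in a range of
signal-to-noise ratios, for all regular families of logarithmic girth whose
column weight $d$ is large and whose row weight lies in $(d,d^2]$.
\end{abstract}

\section{Introduction}

A decoding threshold is useful because it speaks about all better channels at
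once. For belief propagation, ``better'' has a well-known meaning: an ensemble
that is decodable on a degraded version of a channel is decodable on the
channel itself~\cite{RU}. For the linear programming (LP) decoder of Feldman,
Wainwright, and Karger~\cite{FWK}, a bound of Vontobel and Koetter~\cite{VK}
gives reason to doubt this. It says that regular codes of row weight $w$ can be
LP decodable only if the log-likelihood ratio (LLR) $\Gamma$ satisfies
\begin{align}
  \Phi(\Gamma) \defeq
  \frac{\E[\max(\Gamma,0)]}{\E[\max(-\Gamma,0)]} \geq w-1.
  \label{eq:vk}
\end{align}
The ratio $\Phi$ can grow when the channel is degraded. On the additive white
Gaussian noise channel (AWGNC), erasing the unreliable outputs makes it as
large as we like. Since~\eqref{eq:vk} is only a necessary condition, this
could be a defect of the bound. We therefore ask for the order that LP decoding
really induces on channels.

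Let $\Gamma$ and $\Lambda$ be the LLRs of two symmetric channels of positive
capacity, both of finite variance. Consider the condition that, for some $c>0$
and all real $t$,
\begin{align}
  \E[\max(t-\Gamma,0)] \leq \E[\max(t-c\Lambda,0)].
  \label{eq:order}
\end{align}
If it fails, we construct a low-density parity-check (LDPC) family of positive
rate whose block error probability tends to zero on the second channel and to
one on the first. If it holds and $\Gamma$ takes finitely many values, then the
error probability on the first channel is at most a constant times that on the
second, for every parity-check matrix. Among the channels considered, it
follows that the binary symmetric channel (BSC), with or without erasures, is
the only one for which discarding information never turns failure into success.
The separating matrices are built for the purpose and have short cycles. We
therefore also show that a three-level quantizer turns failure into success on
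the AWGNC for ordinary regular codes with large degrees and logarithmic girth.

The closest earlier result is due to Feldman, Koetter, and
Vontobel~\cite{FKV}. They showed that truncating the LLRs of the AWGNC helps
the LP decoder for suitable expander codes at high signal-to-noise ratio (SNR).
Their comparison concerns how fast the error probability decays, whereas ours
concerns whether it vanishes. Our sufficiency proof averages over additional
noise, an idea that underlies the excess lemmas of~\cite{BGU,BA}. We also use
the tree argument of~\cite{KV,ADS} (see also~\cite{HE}) and the dual witnesses
of~\cite{FMSSW,DDKW}. In form, the main theorem is an analogue for LP decoding
of Blackwell's comparison of experiments~\cite{Blackwell}.

Sec.~\ref{sec:lp} recalls LP decoding and a sufficient condition for its
success. Sec.~\ref{sec:order} proves the comparison theorem and draws its
consequences. Sec.~\ref{sec:regular} treats regular codes on the AWGNC.

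We write $x^+\defeq\max(x,0)$ and $x^-\defeq\max(-x,0)$. The standard normal
density is $\varphi$ and its upper tail is $Q$. For a parity-check matrix
$\mH$, the support of row $j$ is $\set{I}_j$. We call columns \emph{variables}
and rows \emph{checks}. A matrix is $(d,k)$-regular if all column weights are
$d$ and all row weights are $k$. A \emph{family} is a sequence of parity-check
matrices whose block length $n$ tends to infinity. An \emph{LDPC family} has
bounded row and column weights. A family has \emph{positive rate} if its rates
are bounded away from zero, and \emph{logarithmic girth} if its Tanner graphs
have girth $\Omega(\log n)$. Regular families of logarithmic girth
exist~\cite{Gallager}.

\section{LP Decoding and Cost Laws}
\label{sec:lp}

The LP decoder minimizes $\sum_i\gamma_i\omega_i$ over the fundamental polytope
of $\mH$. The cost $\gamma_i$ is usually the LLR of the $i$-th output. We allow
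any cost computed from that output by a possibly randomized rule that respects
the symmetry of the channel, so that flipping the output negates the cost. We
may then assume that the all-zeros codeword was sent~\cite{FWK}, and the costs
are independent copies $\Gamma_1,\ldots,\Gamma_n$ of a random variable
$\Gamma$.

The fundamental cone $\set{K}(\mH)$ consists of the non-negative vectors
$\omega$ with
\begin{align*}
  \omega_i \leq \sum_{i'\in\set{I}_j\setminus\{i\}}\omega_{i'}
  \quad\text{for all $j$ and all $i\in\set{I}_j$.}
\end{align*}
With ties counted as errors, the block error probability is
\begin{align*}
  \Perr(\mH,\Gamma)\defeq
  \Pr\Big(\exists\,\omega\in\set{K}(\mH)\setminus\{0\}:\
          \sum_i\Gamma_i\omega_i\leq0\Big).
\end{align*}
It does not change when $\Gamma$ is multiplied by a positive constant. A family
is \emph{decodable} under $\Gamma$ if this probability tends to zero, and it
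\emph{fails} under $\Gamma$ if this probability tends to one.

\begin{Definition}
A real random variable $X$ is \emph{tame} if it has finite variance and
$\E[e^{-sX}]<\infty$ for some $s>0$. A \emph{cost law} is a tame random
variable $\Gamma$ with $\E[\Gamma]>0$ and $\Pr(\Gamma<0)>0$. We put
\begin{align*}
  \psi_\Gamma(t)\defeq\E[(t-\Gamma)^+].
\end{align*}
For cost laws $\Gamma$ and $\Lambda$, we write $\Gamma\dom\Lambda$
if~\eqref{eq:order} holds, i.e., if for some $c>0$ we have
$\psi_\Gamma(ct)\leq c\,\psi_\Lambda(t)$ for all $t\in\R$.
\end{Definition}

For fixed $c$, this is the increasing concave order between $c\Lambda$ and
$\Gamma$~\cite{SS}. The LLR of a symmetric channel satisfies
\begin{align}
  \Pr(\Gamma\in-\mathrm{d}g)=e^{-g}\Pr(\Gamma\in\mathrm{d}g),
  \label{eq:symmetry}
\end{align}
so it is a cost law whenever its variance is finite and the capacity is
positive. Channels with infinite LLRs, such as the erasure channel, are not
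considered.

We will use the following form of the Chernoff bound. Let $S_L$ be a sum of
$O(L)$ independent tame random variables whose distributions come from a fixed
finite list, and let $\liminf_L\E[S_L]/L>0$. Then, for some $s>0$,
\begin{align}
  \E[e^{-sS_L}]\to0 \quad\text{and}\quad \E[S_L^-]\to0.
  \label{eq:chernoff}
\end{align}
Indeed, $\ln\E[e^{-sX}]=-s\E[X]+o(s)$ for tame $X$, and $x^-\leq e^{-sx}/s$.

The next lemma is the argument of~\cite{KV,ADS}, adapted to locally dependent
costs.

\begin{Lemma}
\label{lem:tree}
Let $\mG$ be $(d,k)$-regular with $d\geq3$, with $N$ columns, and with girth
larger than $4D+8$, where $D\geq1$. Place independent random variables at the
variable nodes, and let $\eta_i$ be a function of those within Tanner graph
distance two of $i$. Suppose that, for some $s>0$ and all $i$,
\begin{align*}
  \E[e^{-s\eta_i}]\leq\tfrac12(dk)^{-3}.
\end{align*}
Then the probability that $\sum_i\eta_iy_i\leq0$ for some non-zero
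$y\in\set{K}(\mG)$ is at most $N2^{-2^D}$. In particular, it tends to zero
along a family of logarithmic girth.
\end{Lemma}

\begin{Proof}
A \emph{step} leads from a variable, through one of its checks, to another
variable of that check. It never uses the check of the preceding step. Consider
trees in which every node of depth less than $D$ takes two steps through
different checks, and every node of depth $D$ takes one step. Such a tree has
$2^D$ leaves and fewer than $3\cdot2^D$ steps, so there are at most
$N(dk)^{3\cdot2^D}$ trees. By the girth assumption, the costs $\eta_i$ at the
leaves of a tree are independent. Markov's inequality and a union bound show
that, except with probability $N2^{-2^D}$, every tree has a positive sum of
leaf costs.

Assume this event, and let $y\in\set{K}(\mG)$ be normalized by $\sum_iy_i=1$.
For a check $j$, arrange arcs of lengths $y_i$, $i\in\set{I}_j$, into a circle.
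No arc is longer than half the circle. Let $\mu_j(i,i')$ be the length of the
part of arc $i$ that is antipodal to arc $i'$. Then $\mu_j$ is symmetric,
$\mu_j(i,i)=0$, and $\sum_{i'}\mu_j(i,i')=y_i$.

Grow a random tree as follows. The root has distribution $y$ and is given a
uniformly random ``preceding'' check. Each node chooses its checks uniformly
among the admissible ones, and a step from $i$ through $j$ goes to $i'$ with
probability $\mu_j(i,i')/y_i$. By induction on the depth, each node of the tree
equals $i$ and has preceding check $j\ni i$ with probability $y_i/d$. Hence the
expected sum of leaf costs is $2^D\sum_i\eta_iy_i$, and this must be positive.
\end{Proof}

\section{The Order Induced by LP Decoding}
\label{sec:order}

We begin with sufficiency, which is the easier direction.

\begin{Lemma}
\label{lem:suff}
Let $\Gamma\dom\Lambda$, and let $\Gamma$ take finitely many values. There is a
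constant $C$, depending only on the two laws, such that
$\Perr(\mH,\Gamma)\leq C\,\Perr(\mH,\Lambda)$ for every $\mH$.
\end{Lemma}

\begin{Proof}
Rescale $\Lambda$ so that $c=1$. Strassen's theorem~\cite{Strassen}, see
also~\cite[Sec.~4.A]{SS}, states that two integrable random variables with
$\psi_\Gamma\leq\psi_\Lambda$ can be coupled so that
$\E[\Lambda\mid\Gamma]\leq\Gamma$. Put
$\xi\defeq\Lambda-\E[\Lambda\mid\Gamma]$. Since $\Gamma$ takes finitely many
values, there is $\kappa\geq1$ with
$\E[\xi^2\mid\Gamma]\leq\kappa\,\E[|\xi|\mid\Gamma]^2$.

Take $n$ independent copies of the coupling. Condition on a realization
$\gamma$ of $(\Gamma_i)$ for which decoding is unsuccessful, and fix a non-zero
$\omega\in\set{K}(\mH)$ with $\sum_i\gamma_i\omega_i\leq0$. Then
\begin{align*}
  \sum_i\Lambda_i\omega_i\leq S\defeq\sum_i\omega_i\xi_i,
\end{align*}
where the $\xi_i$ are independent and centered. Let $m_i\defeq\E|\xi_i|$, and
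let $\epsilon_i$ be independent uniform signs. Symmetrization, Jensen's
inequality, and Khintchine's inequality give
\begin{align*}
  \E|S|
  &\geq\tfrac12\E\Big|\sum_i\epsilon_i\omega_i|\xi_i|\Big|
   \geq\tfrac12\E\Big|\sum_i\epsilon_i\omega_im_i\Big|\\
  &\geq\Big(\tfrac1{12}\sum_i\omega_i^2m_i^2\Big)^{1/2}
   \geq\Big(\frac{\E[S^2]}{12\kappa}\Big)^{1/2}.
\end{align*}
If $\E[S^2]=0$, then $S=0$. Otherwise $\E[S^-]=\E|S|/2$, and the
Cauchy--Schwarz inequality gives $\Pr(S<0)\geq1/(48\kappa)$. In both cases,
decoding with the costs $(\Lambda_i)$ is unsuccessful with conditional
probability at least $1/(48\kappa)$. We can take $C=48\kappa$.
\end{Proof}

For necessity, we need parity-check matrices whose cones can measure the
function $\psi_\Gamma$. They are assembled from two simple parts.

A \emph{bundle} is a set of at least three variables, joined in a chain by
checks of weight two. Its variables are equal in every codeword and in every
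vector of the cone, and we use one letter for the bundle and for this common
value.

To \emph{cap} a variable $x$ by a bundle $z$ means to add a check on $x$ and
three variables of $z$. In the code this check forces $x=z$, but in the cone it
says only that $x\leq3z$. A bundle is capped by capping one of its variables.

\begin{Definition}
A \emph{module} $A$ is a parity-check matrix with a distinguished bundle $z$ of
size three, its \emph{port}, such that
\begin{itemize}
\item the codewords are the all-zeros and the all-ones word;
\item for some $M$, every $\omega\in\set{K}(A)$ has all entries at most $Mz$.
\end{itemize}
For given costs, the \emph{price} of $A$ is the minimum of
$\sum_i\gamma_i\omega_i$ over all $\omega\in\set{K}(A)$ with $z=1$, where the
sum omits the port. The \emph{value} $v_A(\Gamma)$ is the expected price when
the costs are independent copies of $\Gamma$.
\end{Definition}

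The minimum is taken over a non-empty polytope. The price lies between
$-M\sum_i\gamma_i^-$ and $M\sum_i\gamma_i^+$, so it is tame.

To \emph{attach} a copy of $A$ to a bundle $y$ means to identify its port with
three variables of $y$. For a given value $y\geq0$, the least cost of the
remaining variables of the copy is $y$ times its price. The \emph{unit cost} of
a bundle is the sum of the costs of its own variables and the prices of the
attached copies.

Attaching several modules to one port gives a module whose value is the sum of
their values. A single variable joined to the port by a check of weight two is
a module of value $\E[\Gamma]$.

\begin{Lemma}
\label{lem:amplify}
If some module satisfies $v_A(\Gamma)<0<v_A(\Lambda)$, then some LDPC family of
positive rate is decodable under $\Lambda$ and fails under $\Gamma$.
\end{Lemma}

\begin{Proof}
Let $\mG$ run through a $(3,4)$-regular family of logarithmic girth. Replace
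each variable $i$ of $\mG$ by a bundle $y_i$ of size three with $R$ copies of
$A$ attached, and let the checks of $\mG$ act on the first variables of these
bundles. Call the result $\mH$. Its code is the code of $\mG$ with each bit
repeated a fixed number of times. Thus we obtain an LDPC family of positive
rate.

Let $\eta_i$ be the unit cost of $y_i$. These random variables are independent
and identically distributed. A vector in $\set{K}(\mH)$ has
$y\in\set{K}(\mG)$, and it vanishes if $y$ does. For each
$y\in\set{K}(\mG)$, the least total cost is $\sum_i\eta_iy_i$.

Fix $R$ large. Under $\Lambda$, \eqref{eq:chernoff} gives
$\E[e^{-s\eta_i}]\leq\frac12 12^{-3}$, and Lemma~\ref{lem:tree} applies. Under
$\Gamma$, we have $\E[\eta_i]=3\E[\Gamma]+Rv_A(\Gamma)<0$. By the law of large
numbers, the all-ones vector $y$ then has negative cost with probability
tending to one.
\end{Proof}

The next two lemmas use a given module to build new ones. The first probes
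$\psi$ at positive arguments and the second at negative arguments. In both,
$A$ is a module with
\begin{align*}
  v_A(\Lambda)>0\quad\text{and}\quad
  \rho\defeq v_A(\Gamma)/v_A(\Lambda)\geq0.
\end{align*}

\begin{Lemma}
\label{lem:positive}
Let $t,t'>0$ satisfy $\psi_\Gamma(t')>\rho\,\psi_\Lambda(t)$. Then there are
modules $B_L$ with
\begin{align*}
  \liminf_{L\to\infty}v_{B_L}(\Lambda)\geq t,
  \qquad
  \limsup_{L\to\infty}v_{B_L}(\Gamma)\leq t'.
\end{align*}
\end{Lemma}

\begin{Proof}
Choose $\theta>0$ with
\begin{align*}
  \theta v_A(\Lambda)>3\psi_\Lambda(t),\qquad
  \theta v_A(\Gamma)<3\psi_\Gamma(t').
\end{align*}
For odd $L$, the module $B_L$ consists of
\begin{itemize}
\item the port $z$;
\item a bundle $b$ of size three, capped by $z$, with
  $\lfloor\theta L\rfloor$ copies of $A$ attached;
\item variables $x_1,\ldots,x_L$, each capped by $b$;
\item one check on $x_1,\ldots,x_L$ and a variable of $z$.
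\end{itemize}
The last check has even weight, so $B_L$ is a module. Let $\Pi$ be the unit
cost of $b$ and let $\gamma_i$ be the cost of $x_i$. The price is the minimum
of $\Pi b+\sum_i\gamma_ix_i$ subject to
\begin{gather*}
  0\leq b\leq3,\qquad 0\leq x_i\leq3b,\\
  \sum_ix_i\geq1,\qquad x_i\leq1+\sum_{i'\neq i}x_{i'}.
\end{gather*}
Put $\Delta(u)\defeq\Pi-3\sum_i(u-\gamma_i)^+$. Every feasible point satisfies
\begin{align*}
  \Pi b+\sum_i\gamma_ix_i
  \geq t\sum_ix_i+b\,\Delta(t)
  \geq t-3\Delta(t)^-.
\end{align*}
Under $\Lambda$, the choice of $\theta$ and~\eqref{eq:chernoff} give
$\E[\Delta(t)^-]\to0$. This proves the first claim.

Now work under $\Gamma$, and let $\set{N}\defeq\{i:\gamma_i<t'\}$. With
probability tending to one, $\set{N}$ is non-empty and $\Delta(t')<0$. On this
event, put $x_i=1/|\set{N}|$ on $\set{N}$, put $x_i=0$ elsewhere, and let
$b=1/(3|\set{N}|)$. This point is feasible and has cost
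\begin{align*}
  t'+\frac{\Delta(t')}{3|\set{N}|}<t'.
\end{align*}
On the complementary event, use $x_i=1/L$ and $b=1/(3L)$. The cost
$(\Pi/3+\sum_i\gamma_i)/L$ of this point has bounded second moment, so that
event contributes $o(1)$ to the expectation.
\end{Proof}

For negative arguments, we would like each variable $x_i$ to pay a small
surcharge proportional to its value. Neighbors of its own would be too
expensive, since in every check they must carry at least as much weight as
$x_i$. We let groups of $r$ variables share their neighbors, and we offer every
possible group.

\begin{Lemma}
\label{lem:negative}
Let $\tau>0$, $\tau'>\rho\tau$, and $\delta>0$. Then there are a module $B$ and
an integer $L$ with
\begin{align*}
  \frac{v_B(\Lambda)}{3L}\geq-\psi_\Lambda(-\tau)-\delta,
  \quad
  \frac{v_B(\Gamma)}{3L}\leq-\psi_\Gamma(-\tau')+\delta.
\end{align*}
\end{Lemma}

\begin{Proof}
Choose $\theta>0$ and then an integer $r\geq1$ such that
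\begin{align*}
  \theta v_A(\Lambda)>\tau,\qquad
  \theta v_A(\Gamma)+\E[\Gamma]/r<\tau'.
\end{align*}
Let $L$ be a power of two with $L\geq r$ and $L\geq\tau'r/\delta$. Let $m$ be a
large odd integer. The module $B$ consists of
\begin{itemize}
\item the port $z$ and variables $x_1,\ldots,x_L$, each capped by $z$;
\item for every $r$-subset $S$ of $\{1,\ldots,L\}$, a bundle $y_S$ of size $m$,
  capped by $z$, with $\lfloor\theta rm\rfloor$ copies of $A$ attached;
\item for every $i$, one check on $x_i$ and all variables of all bundles $y_S$
  with $i\in S$.
\end{itemize}
As $L$ is a power of two, $\binom{L-1}{r-1}$ is odd. The checks of the last
kind therefore have even weight, and $B$ is a module. In such a check, every
variable other than $x_i$ appears together with another variable of its bundle,
so only the inequality for $x_i$ is a restriction.

Let $\Pi_S$ be the unit cost of $y_S$ and let $\gamma_i$ be the cost of $x_i$.
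The price is the minimum of $\sum_S\Pi_Sy_S+\sum_i\gamma_ix_i$ subject to
\begin{align*}
  0\leq x_i\leq3,\qquad0\leq y_S\leq3,\qquad
  x_i\leq m\sum_{S\ni i}y_S.
\end{align*}
Summing the last constraint over $i$ gives $\sum_ix_i\leq rm\sum_Sy_S$. With
$\Delta_S\defeq\Pi_S-\tau rm$, every feasible point has cost at least
\begin{align*}
  &\sum_i(\gamma_i+\tau)x_i+\sum_S\Delta_Sy_S\\
  &\qquad\geq-3\sum_i(-\tau-\gamma_i)^+-3\sum_S\Delta_S^-.
\end{align*}
Under $\Lambda$, \eqref{eq:chernoff} gives $\E[\Delta_S^-]\to0$ as
$m\to\infty$. The number of sets $S$ does not depend on $m$, so the first claim
holds for large $m$.

Under $\Gamma$, let $\set{N}\defeq\{i:\gamma_i<-\tau'\}$. Cover $\set{N}$ by
$\lceil|\set{N}|/r\rceil$ sets $S$, chosen as a function of $\set{N}$ only. Put
$x_i=3$ on $\set{N}$, put $y_S=3/m$ for the chosen sets, and set all other
$x_i$ and $y_S$ to zero. This point is feasible. The unit costs are independent
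of $\set{N}$ and satisfy $\E[\Pi_S]\leq\tau'rm$. Hence
\begin{align*}
  v_B(\Gamma)
  &\leq3\E\Big[\sum_{i\in\set{N}}\gamma_i\Big]
       +3\tau'\big(\E|\set{N}|+r\big)\\
  &=-3L\,\psi_\Gamma(-\tau')+3\tau'r,
\end{align*}
which gives the second claim.
\end{Proof}

\begin{Theorem}
\label{th:main}
Let $\Gamma$ and $\Lambda$ be cost laws.
\begin{itemize}
\item[(a)] If $\Gamma\dom\Lambda$ does not hold, then some LDPC family of
  positive rate is decodable under $\Lambda$ and fails under $\Gamma$.
\item[(b)] If $\Gamma\dom\Lambda$ and $\Gamma$ takes finitely many values, then
  there is a constant $C$ such that
  $\Perr(\mH,\Gamma)\leq C\,\Perr(\mH,\Lambda)$ for every $\mH$.
\end{itemize}
Thus, when $\Gamma$ takes finitely many values, $\Gamma\dom\Lambda$ holds if
and only if every family that is decodable under $\Lambda$ is decodable under
$\Gamma$.
\end{Theorem}

\begin{Proof}
Part (b) is Lemma~\ref{lem:suff}. For part (a), we assume that no module has
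$v_A(\Gamma)<0<v_A(\Lambda)$ and deduce that $\Gamma\dom\Lambda$. By
Lemma~\ref{lem:amplify}, this suffices. Define
\begin{align*}
  c\defeq\inf\big\{v_A(\Gamma)/v_A(\Lambda):\ v_A(\Lambda)>0\big\}.
\end{align*}
Then $0\leq c\leq\E[\Gamma]/\E[\Lambda]$. We claim that every module $B$
satisfies
\begin{align}
  v_B(\Gamma)\geq c\,v_B(\Lambda).
  \label{eq:line}
\end{align}
For $v_B(\Lambda)>0$ this is the definition of $c$. Otherwise, take a module
$A$ with $v_A(\Lambda)>0$ and ratio $\rho$, and attach $a$ copies of $A$ and
$a'$ copies of $B$ to one port. If $a/a'>-v_B(\Lambda)/v_A(\Lambda)$, the
resulting module has positive value under $\Lambda$, and hence non-negative
value under $\Gamma$. Letting $a/a'$ decrease to this bound gives
$v_B(\Gamma)\geq\rho\,v_B(\Lambda)$. Letting $\rho\to c$
gives~\eqref{eq:line}.

Let $\tau>0$ and $\tau'>c\tau$, and choose $A$ with $\rho\tau<\tau'$.
Lemma~\ref{lem:negative} and~\eqref{eq:line}, with $\delta\to0$, give
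$\psi_\Gamma(-\tau')\leq c\,\psi_\Lambda(-\tau)$. Since $\psi_\Gamma$ is
continuous,
\begin{align*}
  \psi_\Gamma(-c\tau)\leq c\,\psi_\Lambda(-\tau)
  \quad\text{for all $\tau>0$.}
\end{align*}
As $\psi_\Gamma(0)>0$, this also shows that $c>0$.

Finally, let $t>0$ and $0<t'<ct$. If $\psi_\Gamma(t')>c\,\psi_\Lambda(t)$, then
Lemma~\ref{lem:positive} applies to any module $A$ whose ratio is close enough
to $c$. Together with~\eqref{eq:line} it yields $t'\geq ct$, a contradiction.
Letting $t'\to ct$, we obtain $\psi_\Gamma(ct)\leq c\,\psi_\Lambda(t)$. The
case $t=0$ follows by continuity.
\end{Proof}

The ratio in~\eqref{eq:vk} records two of the inequalities
in~\eqref{eq:order}. Taking $t=0$ gives $\E[\Gamma^-]\leq c\E[\Lambda^-]$, and
letting $t\to\infty$ gives $\E[\Gamma]\geq c\E[\Lambda]$. Since
$\Phi(\Gamma)=1+\E[\Gamma]/\E[\Gamma^-]$,
\begin{align}
  \Gamma\dom\Lambda\quad\Longrightarrow\quad
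  \Phi(\Gamma)\geq\Phi(\Lambda).
  \label{eq:phi}
\end{align}
So whenever degradation increases $\Phi$, it really does help some family.

\begin{Corollary}
\label{cor:degrade}
Let the LLR $\Gamma$ of a symmetric channel be a cost law.
\begin{itemize}
\item[(a)] Suppose that $|\Gamma|$ is not concentrated on zero and one positive
  value. Then there are $T>0$ and an LDPC family of positive rate that fails on
  the channel but is decodable once all outputs with $|\Gamma|<T$ are erased.
\item[(b)] Otherwise the channel is a BSC, possibly with erasures. For every
  cost law $\Lambda$ computed from its output as in Sec.~\ref{sec:lp}, every
  family that is decodable under $\Lambda$ is decodable under $\Gamma$.
\end{itemize}
\end{Corollary}

\begin{Proof}
In case (a), choose $T$ so that both $0<|\Gamma|<T$ and $|\Gamma|\geq T$ have
positive probability. The LLR $\Lambda$ of the degraded channel equals $\Gamma$
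on the second event and is zero otherwise. By~\eqref{eq:symmetry}, the ratio of
the contributions to $\E[\Gamma^+]$ and $\E[\Gamma^-]$ is less than $e^T$ for
the first event and at least $e^T$ for the second. Hence
$\Phi(\Lambda)>\Phi(\Gamma)$, and we apply~\eqref{eq:phi} and
Th.~\ref{th:main}(a).

In case (b), symmetry makes $\E[\Lambda\mid\Gamma]$ an odd function of
$\Gamma$, and therefore a multiple of $\Gamma$. The multiple is positive
because both means are. Jensen's inequality gives $\Gamma\dom\Lambda$, and
Th.~\ref{th:main}(b) applies.
\end{Proof}

Up to scaling, the LLR of the BSC with cross-over probability $\varepsilon<1/2$
is $-1$ with probability $\varepsilon$ and $+1$ otherwise. The LLR of the AWGNC
with inputs $\pm1$ and noise variance $\sigma^2$ is, up to scaling,
$1+\sigma Z$ with $Z$ standard normal.

\begin{Example}
Let $\Gamma$ belong to an AWGNC and $\Lambda$ to a BSC. Then $\psi_\Gamma$ is
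positive everywhere, whereas $\psi_\Lambda(-1)=0$. So $\Gamma\dom\Lambda$ never
holds. For every $\sigma>0$ and every $\varepsilon\in(0,1/2)$, some LDPC family
of positive rate is therefore decodable on the BSC and fails on the AWGNC. One
may take $\varepsilon=0.49$ and an arbitrarily high SNR. One may also take
$\varepsilon=Q(1/\sigma)$, and then hard decisions succeed where soft decisions
fail. \hfill$\square$
\end{Example}

\begin{Example}
Now let $\Gamma$ belong to the BSC and let $\Lambda=1+\sigma Z$. Write
$\varepsilon=Q(q)$. We have
\begin{align*}
  \psi_\Gamma(t)=\max\{0,\ \varepsilon(t+1),\ t-(1-2\varepsilon)\}.
\end{align*}
The function $\psi_{c\Lambda}$ lies above the third line if and only if
$c\leq1-2\varepsilon$. The minimum of $\psi_{c\Lambda}(t)-\varepsilon t$ is
attained at the $\varepsilon$-quantile of $c\Lambda$ and equals
$c(\sigma\varphi(q)-\varepsilon)$. So $\psi_{c\Lambda}$ lies above the second
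line if and only if $c(\sigma\varphi(q)-\varepsilon)\geq\varepsilon$. By
Th.~\ref{th:main}, decodability on the AWGNC implies decodability on the BSC,
for all families, exactly when
\begin{align*}
  \sigma\geq\sigma^*(\varepsilon)\defeq
  \frac{2\varepsilon(1-\varepsilon)}{(1-2\varepsilon)\,\varphi(q)}.
\end{align*}
The BSC arises from hard decisions at noise level $1/q$. The ratio
$q\,\sigma^*(\varepsilon)$ tends to $2$ as $\varepsilon\to0$ and to $\pi/2$ as
$\varepsilon\to1/2$. In these two limits, the worst-case loss from hard
decisions under LP decoding is thus $20\log_{10}2\approx6.02$~dB and
$20\log_{10}(\pi/2)\approx3.92$~dB.

An AWGNC is never a degraded version of a BSC, because its LLR is unbounded.
Hence neither of the two orders, $\dom$ and degradation, implies the other.
\hfill$\square$
\end{Example}

\section{Degrading the AWGNC for Regular LDPC Codes}
\label{sec:regular}

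The matrices of Sec.~\ref{sec:order} were designed to separate two given
channels. We now show that degradation also helps codes that were not designed
for it.

Throughout this section, $d<k\leq d^2$, and $\Gamma$ is the LLR of the AWGNC
with $\sigma=1/q$, so that $\Gamma=2q^2+2qZ$. We write the hard-decision error
probability as $Q(q)=a/k$ and assume that
\begin{align}
  (\ln\ln d)^2\leq a\leq\tfrac13\sqrt{\ln d}.
  \label{eq:range}
\end{align}
The symbols $o(\cdot)$ and $O(\cdot)$ refer to $d\to\infty$, uniformly in $k$
and $a$. All these parameters are fixed before the block length tends to
infinity. We have $q^2=\Theta(\ln d)$. The estimate $Q(x)\sim\varphi(x)/x$ then
gives, uniformly for $|t|\leq4\ln\ln d$,
\begin{align}
  \Pr(\Gamma<t)=Q\Big(q-\frac t{2q}\Big)=(1+o(1))\,\frac ak\,e^{t/2}.
  \label{eq:tail}
\end{align}

The first lemma uses a $2$-neighborhood-based assignment in the sense
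of~\cite{VK}.

\begin{Lemma}
\label{lem:fail}
For large $d$, every $(d,k)$-regular family fails under $\Gamma$.
\end{Lemma}

\begin{Proof}
Put $u\defeq(\ln d)^2$ and $U\defeq2\ln(u/a)$. Then $0<U\leq4\ln\ln d$ and
$\Pr(\Gamma<U)=(1+o(1))u/k$. Call a check \emph{poor} if fewer than $u/2+1$ of
its variables have cost below $U$. Define
\begin{align*}
  \omega_i\defeq
  \begin{cases}
    1 & \text{if $\Gamma_i<0$ or $i$ is in a poor check},\\
    2/u & \text{otherwise, if $\Gamma_i<U$},\\
    0 & \text{otherwise}.
  \end{cases}
\end{align*}
In a poor check all entries equal $1$. In any other check, the entries that
remain after deleting one of them sum to at least $1$. Hence $\omega$ lies in
the fundamental cone.

If $i$ lies in a poor check, then fewer than $u/2+1$ of the other $k-1$
variables of one of its checks have cost below $U$. This event is independent
of $\Gamma_i$. By the Chernoff bound for binomial variables, its probability is
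at most $de^{-u/10}$. Also $\E[\Gamma^+]=O(\ln d)$, and
$\E[\Gamma^-]\geq\Pr(\Gamma<-1)\geq a/(2k)$ by~\eqref{eq:tail}. Therefore
\begin{align*}
  \E[\Gamma_i\omega_i]
  &\leq-\E[\Gamma^-]+\frac{2U}u\Pr(\Gamma<U)+de^{-u/10}\E[\Gamma^+]\\
  &\leq\frac{-a/2+O(\ln\ln d)}{k}.
\end{align*}
By~\eqref{eq:range}, the right-hand side is negative for large $d$. Each term
$\Gamma_i\omega_i$ has bounded variance and is independent of all but a bounded
number of the others. Chebyshev's inequality shows that
$\sum_i\Gamma_i\omega_i<0$ with probability tending to one.
\end{Proof}

Let $T\defeq2\ln(4a)$. Define $\Lambda$ to be the sign of $\Gamma$ if
$|\Gamma|\geq T$, and zero otherwise. Up to scaling, $\Lambda$ is the LLR of
the AWGNC followed by a three-level quantizer.

\begin{Lemma}
\label{lem:succeed}
For large $d$, every $(d,k)$-regular family of logarithmic girth is decodable
under $\Lambda$.
\end{Lemma}

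\begin{Proof}
By~\eqref{eq:tail},
\begin{align*}
  \Pr(\Lambda=-1)=\frac{1+o(1)}{4k},\quad
  \Pr(\Lambda\neq1)=\frac{(4+o(1))a^2}{k}.
\end{align*}
Since $4a^2\leq\frac49\ln d$, we have
$p\defeq\Pr(\Lambda=1)^{k-1}\geq d^{-1/2}$. Put $\beta\defeq1/(4\ln d)$, and
let $f(-1)\defeq2$, $f(0)\defeq\beta$, and $f(1)\defeq0$. Then
\begin{align}
  \frac{(k-1)\E[f(\Lambda)]}{\Pr(\Lambda=1)}
  \leq\frac12+\frac19+o(1)\leq\frac23.
  \label{eq:load}
\end{align}

If check $j$ contains exactly one variable $i$ with $\Lambda_i\neq1$, put
$F_j\defeq f(\Lambda_i)/(pd)$. For all other checks put $F_j\defeq0$. Define
\begin{align*}
  \eta_i\defeq
  \begin{cases}
    \Lambda_i+\sum_{j:\,i\in\set{I}_j}F_j & \text{if $\Lambda_i\neq1$},\\
    1-\sum_{j:\,i\in\set{I}_j}F_j & \text{if $\Lambda_i=1$}.
  \end{cases}
\end{align*}
For each check $j$ of the first kind, multiply the cone inequality of its
exceptional variable by $F_j$. Adding these inequalities gives
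\begin{align*}
  \sum_i\Lambda_i\omega_i\geq\sum_i\eta_i\omega_i
  \quad\text{for all $\omega\in\set{K}(\mH)$.}
\end{align*}

Condition on $\Lambda_i$. Once the girth is at least six, the $d$ numbers $F_j$
at variable $i$ are independent, and they lie in $[0,2d^{-1/2}]$. Their sum has
mean $f(\Lambda_i)$ if $\Lambda_i\neq1$. If $\Lambda_i=1$, its mean is the
left-hand side of~\eqref{eq:load}.

Take $s\defeq d^{1/4}$. Then $sF_j=o(1)$, so
$\E[e^{\pm sF_j}]\leq\exp(\pm(1+o(1))s\E[F_j])$. For $\Lambda_i=-1$, $0$, and
$1$, the conditional expectation of $e^{-s\eta_i}$ is therefore at most
\begin{align*}
  e^{-(1-o(1))s},\qquad e^{-(1-o(1))s\beta},\qquad e^{-(1/3-o(1))s},
\end{align*}
respectively. For large $d$, each of these is below $\frac12(dk)^{-3}$, because
$k\leq d^2$. Lemma~\ref{lem:tree} completes the proof.
\end{Proof}

\begin{Theorem}
\label{th:regular}
There is a constant $d_0$ with the following property. Let $d\geq d_0$ and
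$d<k\leq d^2$, and let the noise level $\sigma$ satisfy
\begin{align*}
  \frac{(\ln\ln d)^2}{k}\leq Q(1/\sigma)\leq\frac{\sqrt{\ln d}}{3k}.
\end{align*}
Then every $(d,k)$-regular family of logarithmic girth fails on the AWGNC, but
is decodable when the channel output is first quantized to three levels as
above.
\end{Theorem}

\begin{Proof}
The hypothesis on $\sigma$ is~\eqref{eq:range}, so Lemmas~\ref{lem:fail}
and~\ref{lem:succeed} both apply.
\end{Proof}

\begin{Example}
Let $k=2d$, so that the design rate is $1/2$. As $d$ grows, the ratio between
the two ends of the interval in Th.~\ref{th:regular} tends to infinity.
Quantizing thus increases the tolerable hard-decision error probability by an
unbounded factor. \hfill$\square$
\end{Example}

Our proof of Th.~\ref{th:regular} needs very large degrees, and we do not know
whether degrading the AWGNC helps $(3,6)$-regular codes. Two further questions
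remain open: which conditions on a continuous law $\Gamma$ make
Th.~\ref{th:main}(b) valid, and which order replaces $\dom$ when only families
of logarithmic girth are admitted.

\end{document}
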